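\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\SM}{\Sigma_{Mo}}

\begin{document}

\title{The central chain recurrent component for affine flows\\ and injective quasi-compact affine semiflows}
\author{Claude}
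\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Affine semiflows on Banach bundles over a compact chain transitive base flow are lifted to linear semiflows. If the linear part is injective and quasi-compact, exactly one chain recurrent component of the projectivized lift is not at infinity. It absorbs precisely those components of the projectivized linear part which carry a nonzero bounded entire trajectory, and all other components are unchanged. In finite dimensions this determines the central Selgrade bundle and its Morse spectrum for every affine flow over such a base. Without quasi-compactness, uniqueness can fail.
\end{abstract}

\section{Introduction}

By Selgrade's theorem \cite{Selg}, the chain recurrent components of a projectivized linear flow $\Phi$ over a compact chain transitive base define exponentially separated subbundles $\cV_1,\dots,\cV_\ell$. An affine flow $\Psi$ with linear part $\Phi$ becomes a linear flow $\Psi^1$ after one coordinate is added, and the projectivization of $\Phi$ reappears on the equator of the resulting projective Poincar\'e bundle. The purpose of this paper is to determine the chain recurrent components on this bundle from those on the equator, in finite and in infinite dimensions.

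For finite dimensional fibers, Colonius and Santana \cite[Theorem 12]{CS} prove that $\Psi^1$ has a unique Selgrade bundle $\cV_c^1$ which is not at infinity. This central bundle contains some consecutive bundles $\cV_i\times\{0\}$, and the remaining ones are Selgrade bundles of $\Psi^1$. Their theorem gives a sufficient condition for a bundle to be absorbed, but does not decide which ones are. For the Morse spectrum of $\cV_c^1$ they obtain inclusions \cite[Theorem 16]{CS}. More is known for uniformly hyperbolic and for split affine flows \cite{CS}, and for linear control systems; cf. Colonius, Santana, and Viscovini \cite{CSV}. For linear flows, the arguments of Colonius \cite{Col23} show that $\cV_i$ is absorbed if $0$ is an interior point of its Morse spectrum; cf. \cite[Theorem 21]{CS}. The nonhyperbolic case is also the subject of \cite{CS24}.

For injective linear semiflows on separable Banach bundles, Blumenthal and Latushkin \cite{BL} construct a discrete Selgrade decomposition. It need not exhaust the bundle or the chain recurrent set, and it may be void. Colonius \cite{Col24} applies it to the lift of linear delay control systems, with sharper results in the hyperbolic case. The proof of \cite[Theorem 12]{CS} counts dimensions and is not available in this setting.

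Our main result is Theorem \ref{main}. It concerns affine semiflows on $B\times X$, where $X$ is any real Banach space, the flow on the compact base $B$ is chain transitive, and the linear part is injective and quasi-compact (Definition \ref{def_qc}). The last two conditions are automatic for finite dimensional flows. We prove that there is exactly one chain recurrent component $\cM_c^1$ which is not contained in the equator. A component of the projectivized linear part is contained in $\cM_c^1$ if and only if it carries a nonzero bounded entire trajectory. For a Selgrade bundle this means
\[
\PP(\cV_i\times\{0\})\subset\cM_c^1\quad\Longleftrightarrow\quad 0\in\SM(\cV_i;\Phi),
\]
whatever the inhomogeneous term is. The components which are not absorbed are exactly the other components of the lift. This includes those missed by the discrete Selgrade decomposition.

If the linear part has an exponentially separated splitting whose slow bundle has finite codimension and is uniformly contracted, as is trivially the case in finite dimensions, then $\cM_c^1$ comes from a finite dimensional Selgrade bundle. We give formulas for this bundle and for its Morse spectrum. If there is no such splitting and the linear part consists of eventually compact operators with dense range, then $\cM_c^1$ comes from an explicit infinite dimensional subbundle. Finally, an affine flow on a Hilbert bundle with two components outside the equator shows that quasi-compactness cannot be omitted.

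The dimension count is replaced by an alternative for trapping sets in the projective bundle (Theorem \ref{alternative}): such a set either generates an exponentially separated splitting, or all trajectories ending outside it are uniformly contracted. The first half is a cone criterion for exponential separation. It is close to \cite[Theorem A]{BL}; for related criteria see Bochi and Gourmelon \cite{BG}, Lian and Wang \cite{LW}, and Feng \cite{Feng}. The idea of comparing growth rates inside two dimensional subspaces goes back to Selgrade \cite{Selg} and Salamon and Zehnder \cite{SZ}. Lemma \ref{dichotomy} is a version of a theorem of Sacker and Sell \cite{SS}, and one existence argument uses the multiplicative ergodic theorem of Lian and Lu \cite{LL}.

Section \ref{S2} introduces splittings, the Morse spectrum, and quasi-compactness. Section \ref{S3} analyzes trapping sets of linear semiflows. In Section \ref{S4} the splittings of the lift are classified and the main theorem is proved. Section \ref{S5} draws consequences for finite dimensional central bundles, and Section \ref{S6} presents an application to control systems and two examples.

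\section{Preliminaries}\label{S2}

This section fixes the notation and provides basic facts on linear semiflows. The letters $C,\mu,\gamma$ denote positive constants, which may change from line to line.

\subsection{Semiflows on metric spaces}

Let $\pi$ be a continuous semiflow on a metric space. An $(\varepsilon,T)$-chain from $p$ to $q$ consists of points $p_0=p,\dots,p_n=q$, $n\ge1$, and times $T_j\ge T$ with $d(\pi_{T_j}p_j,p_{j+1})<\varepsilon$ for $0\le j<n$. By inserting trivial jumps one can achieve $T_j\le2T$. Let $\Omega_{\varepsilon,T}(p)$ be the set of end points of such chains and $\Omega(p):=\bigcap_{\varepsilon,T>0}\Omega_{\varepsilon,T}(p)$. A set is chain transitive if $q\in\Omega(p)$ for all its points $p,q$. The maximal nonvoid chain transitive sets are the chain recurrent components, or briefly the \emph{components}. They are pairwise disjoint.

Write $N_\varepsilon(\cdot)$ for open $\varepsilon$-neighborhoods. An open set $U$, possibly void, is \emph{trapping} with constants $\varepsilon\in(0,1]$ and $T>0$ if
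\[
N_\varepsilon(U^*)\subset U,\qquad\text{where }U^*:=\bigcup\nolimits_{t\ge T}\pi_t(U).
\]
The set $U^*$ is forward invariant. Each $\Omega_{\varepsilon,T}(p)$ is trapping and contains $\pi_Tp$. For a trapping set $U$, consideration of $(\varepsilon,s+T)$-chains shows that
\begin{equation}\label{trap}
\pi_sp\in U\text{ for some }s\ge0\quad\Longrightarrow\quad\Omega(p)\subset U.
\end{equation}

\subsection{Linear semiflows and Selgrade bundles}

Throughout, $\theta$ is a chain transitive flow on a compact metric space $B$, and $X\ne\{0\}$ is a real Banach space with closed unit ball $D$. A linear semiflow is a continuous semiflow
\[
\Phi_t(b,x)=(\theta_tb,\varphi(t,b)x),\qquad t\ge0,
\]
on $B\times X$ with linear maps $\varphi(t,b)$. Their norms are bounded on bounded time intervals by the uniform boundedness principle. Continuity in the operator norm is not required. \emph{We always assume that all $\varphi(t,b)$ are injective.}

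A trajectory over $b$ is a function on an interval with $x(s+t)=\varphi(t,\theta_sb)x(s)$ for $t\ge0$. It is entire if the interval is $\R$. The semiflow $\Phi$ induces a semiflow $\PP\Phi$ on $B\times\PP X$. We use the maximum of the metric on $B$ and of $d(\PP x,\PP y)=\min_\pm\bigl\|x/\|x\|\pm y/\|y\|\bigr\|$. Note that
\begin{equation}\label{metric}
d(\PP x,\PP y)\le 2\|x-y\|/\|x\|\qquad\text{for }x,y\neq0.
\end{equation}
For $U\subset B\times\PP X$ and $x\ne0$ we abbreviate $(b,\PP x)\in U$ by $(b,x)\in U$.

For an operator $L$ and a subspace $W$ let $m(L|W):=\inf\{\|Lx\|\mid x\in W,\ \|x\|=1\}$. A subbundle $\cW$ with fibers $\cW_b$ is the range of a strongly continuous family of projections $P(b)$, $b\in B$. Such a family is uniformly bounded. If the rank is finite, $\cW$ is a vector bundle and $\PP\cW$ is compact. If, in addition, $\cW$ is forward invariant, then $\Phi$ restricts to a linear flow on it. A forward invariant subbundle is \emph{expanded} if $m(\varphi(t,b)|\cW_b)\ge C^{-1}e^{\mu t}$, and \emph{contracted} if $\|\varphi(t,b)|\cW_b\|\le Ce^{-\mu t}$, for all $t\ge0$ and $b\in B$. The zero bundle has both properties.

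\begin{definition}
A splitting $(\cE,\cF)$ of index $k<\infty$ consists of the ranges $\cE_b$ and the kernels $\cF_b$ of a strongly continuous family of projections $P(b)$ of rank $k$ such that $\varphi(t,b)P(b)=P(\theta_tb)\varphi(t,b)$ and
\begin{equation}\label{sep}
\|\varphi(t,b)|\cF_b\|\le Ce^{-\mu t}\,m(\varphi(t,b)|\cE_b)\qquad\text{for }t\ge0,\ b\in B.
\end{equation}
The case $\cE=0$ and, for $\dim X<\infty$, the case $\cF=0$ are included. We write $Q:=I-P$.
\end{definition}

It suffices to verify (\ref{sep}) for large integers $t$, since $m(\varphi(t,b)|\cE_b)$ is bounded away from zero on bounded time intervals.

We use Selgrade's theorem in the following form; cf. \cite{SZ} and \cite[Theorem 5.1.4]{CK}. If the projectivization of a linear flow on a finite dimensional vector bundle over $(B,\theta)$ is not chain transitive, then the bundle is the sum of two nonzero invariant subbundles which are exponentially separated as in (\ref{sep}). The next lemma is essentially known from \cite{BL}. We include the proof because our continuity assumption is weaker.

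\begin{lemma}\label{splittings}
Let $(\cE,\cF)$ and $(\cE',\cF')$ be splittings of indices $k\le k'$.

(i) For small $\delta>0$ the set $N_\delta(\PP\cE)$ is trapping and disjoint from $\PP\cF$. Every component of $\PP\Phi$ is contained in $\PP\cE$ or in $\PP\cF$.

(ii) One has $\cE\subset\cE'$ and $\cF'\subset\cF$.

(iii) If $k<k'$ and no splitting has an index strictly between $k$ and $k'$, then the flow on $\PP(\cE'\cap\cF)$ is chain transitive, and this set is a component of $\PP\Phi$.
\end{lemma}

\begin{proof}
(i) Since $\PP\cE$ is compact, $\|Q(b)x\|<\|P(b)x\|$ holds on $N_\delta(\PP\cE)$ for small $\delta$. By (\ref{metric}) and (\ref{sep}) this neighborhood is attracted uniformly by $\PP\cE$, hence it is trapping. Every $p\notin\PP\cF$ is attracted by $\PP\cE$ as well, and (\ref{trap}) gives $\Omega(p)\subset\PP\cE$.

(ii) If $\cF_b'\not\subset\cF_b$, then $k\le k'$ implies that there are $y'\in\cF'_b\setminus\cF_b$ and $y\in\cF_b\setminus\cF'_b$. By (\ref{sep}), both $\|\varphi(t,b)y\|/\|\varphi(t,b)y'\|$ and its reciprocal tend to zero, which is absurd. If $\cE_b\not\subset\cE'_b$, the same argument applies to the backward trajectories of points $x\in\cE_b\setminus\cE'_b$ and $x'\in\cE'_b\setminus\cE_b$.

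(iii) By (ii), $\cV:=\cE'\cap\cF$ is the range of the projections $P'-P$. If the flow on $\PP\cV$ is not chain transitive, Selgrade's theorem gives $\cV=\cV'\oplus\cV''$ with fast part $\cV'$ and slow part $\cV''$. Then $(\cE\oplus\cV',\cV''\oplus\cF')$ is a splitting of intermediate index, a contradiction. Maximality of $\PP\cV$ follows from (i).
\end{proof}

Thus the splittings form a finite or infinite sequence $(\cE_i,\cF_i)$ with $0=\cE_0\subsetneq\cE_1\subsetneq\cdots$. Let $\ell\in\{0,1,\dots,\infty\}$ be the number of splittings of positive index. The \emph{Selgrade bundles} are $\cV_i:=\cE_i\cap\cF_{i-1}$, $i\ge1$. As in \cite{BL}, and opposite to \cite{CS}, the fastest bundle comes first. By Lemma \ref{splittings}, for every $i$,
\begin{equation}\label{where}
\text{each component of $\PP\Phi$ is one of $\PP\cV_1,\dots,\PP\cV_i$ or is contained in $\PP\cF_i$.}
\end{equation}

\subsection{The Morse spectrum}

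The exponent of a chain with points $(b_j,\PP x_j)$, $\|x_j\|=1$, and times $T_j$ is $\sum_j\log\|\varphi(T_j,b_j)x_j\|/\sum_jT_j$. The Morse spectrum $\SM(\cV;\Phi)$ of a Selgrade bundle $\cV$ consists of the limits of exponents of $(\varepsilon,T)$-chains in $\PP\cV$ as $\varepsilon\to0$ and $T\to\infty$. It is a compact interval; cf. \cite[Chapter 5]{CK}. Its end points are
\begin{equation}\label{endpoints}
\lim_{t\to\infty}\frac1t\log\min_bm(\varphi(t,b)|\cV_b)\quad\text{and}\quad\lim_{t\to\infty}\frac1t\log\max_b\|\varphi(t,b)|\cV_b\|.
\end{equation}
Indeed, these numbers bound all limits of exponents, and they are obtained from chains with a single piece. Hence $\SM(\cV_i;\Phi)\subset(0,\infty)$ if and only if $\cV_i$ is expanded, and by (\ref{sep}) this holds if and only if $\cE_i$ is expanded. Likewise, $\SM(\cV_i;\Phi)\subset(-\infty,0)$ if and only if $\cV_i$ is contracted, or equivalently, $\cF_{i-1}$ is contracted. We put
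\[
I_0:=\{i\mid 0\in\SM(\cV_i;\Phi)\}.
\]

\subsection{Quasi-compact linear semiflows}

\begin{definition}\label{def_qc}
The linear semiflow $\Phi$ is quasi-compact if there are $\tau>0$, $\kappa\in(0,1)$, and a compact set $K\subset X$ with $\varphi(\tau,b)D\subset K+\kappa D$ for all $b\in B$.
\end{definition}

This holds if $\dim X<\infty$. It also holds if $b\mapsto\varphi(\tau,b)$ is norm continuous and each $\varphi(\tau,b)$ is the sum of a compact operator and an operator of norm less than one.

Enlarging $\kappa$, we may take $K$ finite, say with $N$ elements. By induction, $\varphi(n\tau,b)D$ is covered by $N^n$ balls of radius $\kappa^n$ whose centers lie in a compact set $K_n$ independent of $b$. We also note a volume estimate. Suppose that $L$ is injective, $LD$ is covered by $N'$ balls of radius $\delta$, and $\dim W=k\geq1$. Then the ball of radius $m(L|W)$ in $LW$ is covered by $N'$ balls in $LW$ of radius $2\delta$, hence
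\begin{equation}\label{volume}
m(L|W)\le2\delta\,(N')^{1/k}.
\end{equation}

\begin{lemma}\label{qc}
Let $\Phi$ be quasi-compact.

(i) There are $k_0,C,\gamma$ with $m(\varphi(t,b)|W)\le Ce^{-\gamma t}$ for all $t\ge0$, $b\in B$, and all subspaces $W$ with $\dim W\ge k_0$.

(ii) Let $x_n$ be trajectories over $b_n$ on $[-t_n,\infty)$, $t_n\to\infty$, with $\|x_n(t)\|\le R$ for $t\in[-t_n,0]$. Then, along a subsequence, $b_n\to b$ and $x_n$ converges pointwise to an entire trajectory over $b$.
\end{lemma}

\begin{proof}
For (i) choose $k_0$ with $\kappa N^{1/k_0}<1$ and apply (\ref{volume}) to $\varphi(n\tau,b)$. For (ii) fix $t\le0$. For every $j$, all but finitely many $x_n(t)$ lie in $R(K_j+\kappa^jD)$, so this sequence is totally bounded. A diagonal argument for $t=-1,-2,\dots$ and continuity of $\Phi$ finish the proof.
\end{proof}

Let $\Phi$ be quasi-compact. By (i) and (\ref{sep}), a splitting of index at least $k_0$ has $\cF$ contracted and $\cE$ not expanded. Hence there is a largest number $i_u$ such that $\cE_{i_u}$ is expanded, and one of the following cases occurs.

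We say that $\Phi$ has \emph{finite type} if some $\cF_i$ is contracted, and then $i_s$ denotes the least such $i$. Here $i_u\le i_s$ and $I_0=\{i_u+1,\dots,i_s\}$. This case occurs whenever $\dim X<\infty$ or $\ell=\infty$.

Otherwise $\Phi$ has \emph{residual type}. Then $\dim X=\infty$, $\ell<\infty$, and $I_0=\{i_u+1,\dots,\ell\}$.

\section{Trapping sets for linear semiflows}\label{S3}

In this section we relate trapping sets to splittings. This gives information on the components which do not come from Selgrade bundles, and on bounded trajectories.

Let $U\subset B\times\PP X$ be trapping for $\PP\Phi$ with constants $\varepsilon,T$, and put $c:=\varepsilon/2$. By (\ref{metric}), every $(b,z)\in U^*$ satisfies
\begin{align}
(b,z+w)&\in U&&\text{if }\|w\|<c\|z\|,\label{inside}\\
\|z+y\|&\ge c\max\{\|z\|,\|y\|\}&&\text{if }y\ne0\text{ and }(b,y)\notin U.\label{angle}
\end{align}
The \emph{rank} of $U$ is the supremum of the dimensions of the subspaces $W$ with $\{b\}\times\PP W\subset U$ for some $b$. Such a subspace can be transported along an $(\varepsilon,T)$-chain of $\theta$, keeping it fixed at the jumps. It stays in $U$ after each jump, and by injectivity it keeps its dimension. Since $\theta$ is a chain transitive flow, we obtain for every finite $k\le\operatorname{rank}U$:
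\begin{equation}\label{transport}
\text{for each $b\in B$ there is $W$ with $\dim W=k$ and $\{b\}\times\PP W\subset U^*$.}
\end{equation}

\begin{lemma}\label{domination}
There are $C,\mu>0$ such that $(b,x)\in U^*$, $y\ne0$, $t\ge T$, and $\Phi_t(b,y)\notin U$ imply
\[
\frac{\|\varphi(t,b)y\|}{\|y\|}\le Ce^{-\mu t}\,\frac{\|\varphi(t,b)x\|}{\|x\|}.
\]
\end{lemma}

\begin{proof}
Let $\|x\|=\|y\|=1$ and $n:=\lfloor t/T\rfloor$. For $0\le j\le n$ let $(b_j,x_j)$ and $(b_j,y_j)$ be the images of $(b,x)$ and $(b,y)$ at time $jt/n$. Then $(b_j,x_j)\in U^*$ and $(b_j,y_j)\notin U$. We claim that
\[
(b_j,x_j+\sigma y_j)\in U\qquad\text{for }0<\sigma<s_j:=c(1+c^2)^j.
\]
For $j=0$ this is (\ref{inside}). Suppose that it holds for some $j<n$, and let $0<\sigma<s_j$. Then $z:=x_{j+1}+\sigma y_{j+1}$ satisfies $(b_{j+1},z)\in U^*$, and (\ref{angle}) applied to $x_{j+1}$ gives $\|z\|\ge c\sigma\|y_{j+1}\|$. By (\ref{inside}), $(b_{j+1},z+\sigma'y_{j+1})\in U$ for $0\le\sigma'<c^2\sigma$. This proves the claim for $j+1$.

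For $0<\sigma<s_{n-1}$ we thus have $(b_n,x_n+\sigma y_n)\in U^*$. Applying (\ref{angle}) to this point and to $-\sigma y_n$ yields $\|x_n\|\ge c\sigma\|y_n\|$. Hence $\|y_n\|\le c^{-2}(1+c^2)^{1-n}\|x_n\|$.
\end{proof}

We say that $U$ has \emph{contracted complement} if there are $C,\gamma>0$ such that, for all $t\ge0$, $b\in B$, and $y\ne0$,
\begin{equation}\label{cc}
\Phi_t(b,y)\notin U\quad\Longrightarrow\quad\|\varphi(t,b)y\|\le Ce^{-\gamma t}\|y\|.
\end{equation}
The semiflow is \emph{eventually compact} if there is $t_0$ such that all $\varphi(t_0,b)$, $b\in B$, are compact.

\begin{theorem}\label{alternative}
Let $U$ be a trapping set for $\PP\Phi$.

(i) If $U$ has finite rank $k$, there is a splitting $(\cE,\cF)$ of index $k$ with $\PP\cE\subset U$ and $\PP\cF\cap U=\varnothing$.

(ii) If $U$ has infinite rank and $\Phi$ is quasi-compact, then $U$ has contracted complement.

(iii) If $U$ has infinite rank and $\Phi$ is eventually compact, then $\PP\Phi_t(B\times\PP X)\subset U$ for large $t$.
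\end{theorem}

\begin{proof}
(i) We may assume $U\ne\varnothing$. Call a $k$-dimensional subspace $W$ admissible at $b$ if $\{b\}\times\PP W\subset U^*$. Admissible subspaces exist at every $b$ by (\ref{transport}), and their images under $\Phi$ are admissible.

\textbf{Step 1:} The slow bundle. Let $\cF_b$ consist of $0$ and all $y\ne0$ with $\Phi_t(b,y)\notin U$ for all $t\ge0$. The set $\cF$ is closed in $B\times X$, forward invariant, and invariant under scalar multiplication. Suppose that $y,y'\in\cF_b$ and $y+y'\notin\cF_b$. Then the trajectory of $y+y'$ enters $U^*$, and Lemma \ref{domination} gives $\|\varphi(t,b)y\|+\|\varphi(t,b)y'\|=o(\|\varphi(t,b)(y+y')\|)$. This is impossible, so $\cF_b$ is a closed subspace.

Let $W$ be admissible at $b$ and $x\notin W$. The compact sets
\[
\{y\in W+\R x\mid\|y\|=1,\ \Phi_{nT}(b,y)\notin U\},\qquad n\in\mathbb N,
\]
decrease. They are nonvoid, since $\varphi(nT,b)(W+\R x)$ has dimension $k+1$. A point in their intersection belongs to $\cF_b$, and $\cF_b\cap W=\{0\}$. Therefore $X=W\oplus\cF_b$. By (\ref{angle}), the projection $P_W$ onto $W$ along $\cF_b$ satisfies $\|P_W\|,\|I-P_W\|\le1/c$.

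\textbf{Step 2:} The fast bundle. Let $W,W'$ be admissible at $b$, with images $W_t,W'_t$ under $\varphi(t,b)$, $t\ge T$. For $z\in X$ write $P_{W_t}z=\varphi(t,b)w$ with $w\in W$, and put $y:=(I-P_{W'})w\in\cF_b$. Then $P_{W_t}z-P_{W'_t}z=\varphi(t,b)y$ and $\|y\|\le\|w\|/c$. Lemma \ref{domination}, applied to $w$ and $y$, yields
\begin{equation}\label{cauchy}
\|P_{W_t}-P_{W'_t}\|\le Cc^{-2}e^{-\mu t}.
\end{equation}
Now fix $b$ and choose $W(t)$ admissible at $\theta_{-t}b$. By (\ref{cauchy}), the projections onto $\varphi(t,\theta_{-t}b)W(t)$ along $\cF_b$ converge in norm, at the rate given there, to a limit $P(b)$ which does not depend on the choices. The limit is a projection with kernel $\cF_b$, and $\varphi(t,b)P(b)=P(\theta_tb)\varphi(t,b)$. The ranges $\cE_b$ have dimension $k$ and satisfy $\PP\cE\subset\overline{U^*}\subset U$. By injectivity $\Phi_T\cE=\cE$, hence $\PP\cE\subset U^*$. Thus Lemma \ref{domination} gives (\ref{sep}) for $t\ge T$.

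\textbf{Step 3:} Continuity. Fix $b_0\in B$, $z\in X$, $t\ge2T$, and $W$ admissible at $\theta_{-t}b_0$. For $b$ near $b_0$ one has $\{\theta_{-t}b\}\times\PP W\subset U$, so $\varphi(T,\theta_{-t}b)W$ is admissible. Hence the projection $\widetilde P(b)$ onto $\varphi(t,\theta_{-t}b)W$ along $\cF_b$ is within $Cc^{-2}e^{-\mu(t-T)}$ of $P(b)$. Let $b_n\to b_0$ and write $\widetilde P(b_n)z=\varphi(t,\theta_{-t}b_n)w_n$ with $w_n\in W$. The $w_n$ are bounded, because the operators converge on the finite dimensional space $W$ to an injective one. As $\cF$ is closed, each limit point $w$ satisfies $z-\varphi(t,\theta_{-t}b_0)w\in\cF_{b_0}$. Therefore $\widetilde P(b_n)z\to\widetilde P(b_0)z$. Since $t$ is arbitrary, $P(b_n)z\to P(b_0)z$.

(ii), (iii) Let $t\ge T$ and $\Phi_t(b,y)\notin U$. By (\ref{transport}) and Lemma \ref{domination} there are subspaces $W$ of every finite dimension with
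\[
\|\varphi(t,b)y\|\le C\,m(\varphi(t,b)|W)\,\|y\|.
\]
Now (ii) follows from Lemma \ref{qc}(i), where the times $t<T$ only affect the constant. If $\varphi(t,b)$ is compact, (\ref{volume}) shows that the right hand side can be made arbitrarily small. This contradicts injectivity and proves (iii).
\end{proof}

Suppose now that $\dim X=\infty$ and $\ell<\infty$. Let $\cA(\Phi)$ be the intersection of all trapping sets of infinite rank, and define
\[
\cM_*(\Phi):=\cA(\Phi)\cap\PP\cF_\ell.
\]

\begin{proposition}\label{residual}
Let $\Phi$ be quasi-compact with $\dim X=\infty$ and $\ell<\infty$.

(i) The set $\cM_*(\Phi)$ is void or a component. It contains $(b,\PP x(0))$ for every nonzero entire trajectory $x$ over $b$ in $\cF_\ell$ with $\liminf_{t\to\infty}\frac1t\log\|x(-t)\|\le0$.

(ii) If $(b,x)\in\cF_\ell$ and $\varphi(t,b)x\not\to0$, then $\cA(\Phi)=\Omega(b,\PP x)$.

(iii) If $\Phi$ is eventually compact, then $\cA(\Phi)=\bigcap_{t>0}\overline{\PP\Phi_t(B\times\PP X)}$.
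\end{proposition}

\begin{proof}
For $p\in\PP\cF_\ell$ the trapping set $\Omega_{\varepsilon,T}(p)$ meets $\PP\cF_\ell$, and hence $\PP\cF$ for every splitting $(\cE,\cF)$. By Theorem \ref{alternative}(i) its rank is infinite. Thus $\cA(\Phi)\subset\Omega(p)$, and $\cM_*(\Phi)$ is chain transitive. If it is nonvoid, the component containing it lies in $\cA(\Phi)$ by (\ref{trap}) and in $\PP\cF_\ell$ by Lemma \ref{splittings}(i).

Every trapping set $U$ of infinite rank satisfies (\ref{cc}). For a trajectory as in (i), $(b,x(0))\notin U$ would give $\|x(-t)\|\ge C^{-1}e^{\gamma t}\|x(0)\|$. This completes the proof of (i). Similarly, the trajectory in (ii) enters $U$, and (\ref{trap}) yields $\Omega(b,\PP x)\subset\cA(\Phi)$.

For (iii) put $R_t:=\PP\Phi_t(B\times\PP X)$. These sets decrease, and each $N_\varepsilon(R_t)$ is a trapping set of infinite rank. Conversely, if $U$ is such a set, then $R_t\subset U$ for large $t$, hence $\overline{R_{t+T}}\subset\overline{U^*}\subset U$.
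\end{proof}

Next we turn to bounded trajectories. The following lemma is a version of the dichotomy theorem of Sacker and Sell \cite{SS}, which we derive from Theorem \ref{alternative} in the form needed here.

\begin{lemma}\label{dichotomy}
If $\Phi$ is quasi-compact and has no nonzero bounded entire trajectory, then it has a splitting with $\cE$ expanded and $\cF$ contracted.
\end{lemma}

\begin{proof}
Let $\cG$ be the set of all $(b,x(0))$, where $x$ is an entire trajectory over $b$ with $\|x\|_*:=\sup_{t\le0}\|x(t)\|<\infty$. There is $t_0$ such that $\|x(-t)\|\le\frac12\|x\|_*$ for all these trajectories and all $t\ge t_0$. Otherwise Lemma \ref{qc}(ii), applied to shifted trajectories, would produce a nonzero bounded entire trajectory. If $\|x_n\|_*=1$, the supremum is therefore attained in $[-t_0,0]$, and $\|x_n(-t_0)\|$ is bounded away from zero. By Lemma \ref{qc}(ii) and injectivity, a subsequence converges to a trajectory in $\cG$ with $x(0)\ne0$. It follows that $\PP\cG$ is compact and $\|x\|_*\le C\|x(0)\|$. Hence $\|x(-nt_0)\|\le2^{-n}C\|x(0)\|$, and there is $\sigma>0$ with $\|\varphi(\sigma,b)x\|\ge2\|x\|$ on $\cG$.

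Let $\Gamma_n$ be the set of all $(b,\PP x(0))$, where $x$ is a nonzero trajectory over $b$ with $\|x(-j\sigma)\|\le\|x(0)\|$ for $0\le j\le n$. By Lemma \ref{qc}(ii), every neighborhood of $\PP\cG$ contains $\Gamma_n$ for large $n$. Fix $n$ with
\[
\Gamma_n\subset O:=\{(b,\PP x)\mid\|\varphi(\sigma,b)x\|>\|x\|\},
\]
and choose $\delta\in(0,1/8)$ such that $U:=N_\delta(\PP\cG)$ satisfies $\PP\Phi_{j\sigma}U\subset O$ for $0\le j<n$. By induction, $\PP\Phi_{j\sigma}U\subset\Gamma_j\subset O$ for all $j\ge n$. Thus the compact invariant set $\PP\cG$ attracts $U$ uniformly, and $U$ is trapping. The unit vectors representing points of $U$ are covered by finitely many balls of radius $1/4$, so $U$ has finite rank by Riesz's lemma.

The splitting given by Theorem \ref{alternative}(i) satisfies $\PP\cE\subset\bigcap_{t}\PP\Phi_tU\subset\PP\cG$, hence $\cE$ is expanded. Furthermore, $\PP\cF\cap\PP\cG=\varnothing$. So Lemma \ref{qc}(ii) yields $t_1>0$ with $\|x(t_1)\|\le\frac12\max_{[0,t_1]}\|x\|$ for all trajectories in $\cF$. The maxima $a_j$ of $\|x\|$ on $[jt_1,(j+1)t_1]$ then satisfy $a_{j+1}\le\frac12\max\{a_j,a_{j+1}\}$, which implies $a_{j+1}\le a_j/2$. Thus $\cF$ is contracted.
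\end{proof}

\begin{definition}
A component of $\PP\Phi$ is critical if it contains a point $(b,\PP x(0))$, where $x$ is a nonzero bounded entire trajectory over $b$.
\end{definition}

\begin{proposition}\label{critical}
Let $\Phi$ be quasi-compact. Then $\PP\cV_i$ is critical for $i\in I_0$. If $\Phi$ has residual type, then $\cM_*(\Phi)$ is a critical component as well.
\end{proposition}

\begin{proof}
Write $B\times X=\cE\oplus\cW\oplus\cF$, where $(\cE,\cW,\cF)$ is $(\cE_{i-1},\cV_i,\cF_i)$ in the first case and $(\cE_\ell,\cF_\ell,0)$ in the second. In view of Proposition \ref{residual}(i), it suffices to find a nonzero bounded entire trajectory in $\cW$.

Multiply $\varphi(t,b)$ by $e^{\lambda t}$ on $\cE$ and by $e^{-\lambda t}$ on $\cF$, with $\lambda>0$ so large that these bundles become expanded and contracted, respectively. The new semiflow $\widetilde\Phi$ is quasi-compact: its time-$\tau$ operators differ from $e^{-\lambda\tau}\varphi(\tau,b)$ in the first case, and from $\varphi(\tau,b)$ in the second, by operators which map $D$ into a fixed compact set. All bounded entire trajectories of $\widetilde\Phi$ lie in $\cW$.

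Suppose that there is no nonzero one, and let $(\widetilde\cE,\widetilde\cF)$ be the splitting of $\widetilde\Phi$ from Lemma \ref{dichotomy}. Its two bundles consist of the points with bounded backward and bounded forward trajectories, respectively. Hence $\widetilde\cE=\cE\oplus\cW'$ and $\widetilde\cF=\cW''\oplus\cF$, where $\cW=\cW'\oplus\cW''$ with $\cW'$ expanded and $\cW''$ contracted by $\Phi$. Thus $(\widetilde\cE,\widetilde\cF)$ is also a splitting of $\Phi$. Here $\cW'\ne0$, since $\cW$ is not contracted. In the first case also $\cW''\ne0$, since $\cV_i$ is not expanded. In both cases this splitting is missing from the sequence of all splittings, a contradiction.
\end{proof}

\section{Selgrade's theorem for affine semiflows}\label{S4}

In this section we classify the splittings of the lifted semiflow and then determine its components.

\begin{definition}
An affine semiflow with linear part $\Phi$ is a continuous semiflow on $B\times X$ of the form $\Psi_t(b,x)=(\theta_tb,\varphi(t,b)x+g(t,b))$. Its lift is the linear semiflow $\Psi^1$ on $B\times X^1$, $X^1:=X\times\R$, with operators
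\[
\psi^1(t,b)(x,r):=(\varphi(t,b)x+rg(t,b),r).
\]
\end{definition}

The affine flows of \cite{CS} are included, with $g(t,b)=\int_0^t\varphi(t-s,\theta_sb)f(b,s)\,ds$. The semiflow property gives
\begin{equation}\label{cocycle}
\begin{gathered}
g(t+s,b)=\varphi(t,\theta_sb)g(s,b)+g(t,\theta_sb),\\
g(n,b)=\sum\nolimits_{j=1}^n\varphi(n-j,\theta_jb)g(1,\theta_{j-1}b).
\end{gathered}
\end{equation}
We use the norm $\|x\|+|r|$ on $X^1$; equivalent norms give the same components and spectra. The functional $\rho(x,r):=r$ is constant along trajectories. The lift inherits injectivity, quasi-compactness, eventual compactness, and density of the ranges from $\Phi$.

The \emph{equator} $\{\rho=0\}$ of the projective Poincar\'e bundle $B\times\PP X^1$ is identified isometrically with $B\times\PP X$. On it, $\PP\Psi^1$ coincides with $\PP\Phi$. For a subbundle $\cW\subset B\times X$ and a continuous map $e:B\to X$ put
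\[
\cW^\infty:=\cW\times\{0\},\qquad\cW[e]:=\{(b,x+re(b),r)\mid(b,x)\in\cW,\ r\in\R\}.
\]

Parts (i) and (ii) of the next proposition use the Lyapunov--Perron formulas and estimates of a kind familiar for block triangular systems; cf. Battelli and Palmer \cite{BP}. Chain transitivity of the base enters in part (iii). Inverses of $\varphi(t,b)$ are taken on $\cE$, and base points of projections are omitted.

\begin{proposition}\label{lift}
(i) Let $(\cE,\cF)$ be a splitting of $\Phi$ with $\cE$ expanded. Then
\begin{equation}\label{eu}
e^u(b):=-\lim_{t\to\infty}\varphi(t,b)^{-1}Pg(t,b)\in\cE_b
\end{equation}
exists uniformly in $b$, and $(\cE^\infty,\cF[e^u])$ is a splitting of $\Psi^1$.

(ii) Let $(\cE,\cF)$ be a splitting of $\Phi$ with $\cF$ contracted. Then
\begin{equation}\label{es}
e^s(b):=\lim_{t\to\infty}Qg(t,\theta_{-t}b)\in\cF_b
\end{equation}
exists uniformly in $b$, and $(\cE[e^s],\cF^\infty)$ is a splitting of $\Psi^1$.

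(iii) Every splitting of $\Psi^1$ is obtained from (i) or (ii).
\end{proposition}

\begin{proof}
By (\ref{cocycle}), the expressions in (\ref{eu}) and (\ref{es}) change by $O(e^{-\mu t})$ on $[t,t+1]$. Hence they converge uniformly to continuous limits. Passing to the limit in (\ref{cocycle}), one finds in the respective cases
\begin{equation}\label{sections}
e^u(\theta_tb)=\varphi(t,b)e^u(b)+Pg(t,b),\qquad e^s(\theta_tb)=\varphi(t,b)e^s(b)+Qg(t,b).
\end{equation}
Abbreviate $M(t,b):=\|\varphi(t,b)|\cF_b\|$ and $m(t,b):=m(\varphi(t,b)|\cE_b)$, and use one rate $\mu$ for all exponential estimates.

(i) We may assume $\cE\ne0$. By (\ref{sections}), the projections $(x,r)\mapsto(Px-re^u(b),0)$ onto $\cE^\infty$ along $\cF[e^u]$ commute with $\Psi^1$. For $y\in\cF_b$,
\[
\psi^1(n,b)(y+re^u(b),r)=(\varphi(n,b)y+rQg(n,b)+re^u(\theta_nb),r).
\]
By (\ref{cocycle}), the norm of $\psi^1(n,b)$ on $\cF[e^u]_b$ is thus at most $C\bigl(1+\sum_{j=0}^nM(n-j,\theta_jb)\bigr)$. Since $\cE$ is expanded, $1\le Ce^{-\mu n}m(n,b)$ and
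\[
M(n-j,\theta_jb)\le Ce^{-\mu(n-j)}m(n-j,\theta_jb)\le Ce^{-\mu(n-j)}\frac{m(n,b)}{m(j,b)}\le Ce^{-\mu n}m(n,b).
\]
So this norm is at most $C(n+2)e^{-\mu n}m(n,b)$, which gives (\ref{sep}).

(ii) We may assume $\cF\neq0$. The projections $(x,r)\mapsto(Qx-re^s(b),0)$ onto $\cF^\infty$ along $\cE[e^s]$ commute with $\Psi^1$. Let $v=(x+re^s(b),r)$ with $x\in\cE_b$, and write $\psi^1(n,b)v=(x'+re^s(\theta_nb),r)$. Then
\[
x=\varphi(n,b)^{-1}x'-r\sum\nolimits_{j=1}^n\varphi(j,b)^{-1}Pg(1,\theta_{j-1}b),
\]
hence $\|v\|\le C\bigl(1+\sum_{j=1}^nm(j,b)^{-1}\bigr)\|\psi^1(n,b)v\|$. The sum is zero if $\cE=0$. Since $\cF$ is contracted, $M(n,b)\le Ce^{-\mu n}$ and
\[
M(n,b)\le M(n-j,\theta_jb)M(j,b)\le Ce^{-\mu n}m(j,b).
\]
Therefore $M(n,b)\|v\|\le C(n+1)e^{-\mu n}\|\psi^1(n,b)v\|$, which gives (\ref{sep}).

(iii) Let $(\cE^1,\cF^1)$ be a splitting of $\Psi^1$. We may assume that both bundles are nonzero. Put $\alpha(b):=\|\rho|\cE^1_b\|$ and $\beta(b):=\|\rho|\cF^1_b\|$. The function $\alpha$ is continuous, and boundedness of the projections gives $c_0>0$ with $\max\{\alpha,\beta\}\ge c_0$. Since $\rho$ is preserved and has norm one,
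\begin{equation}\label{alphabeta}
\alpha(\theta_tb)\,m(\psi^1(t,b)|\cE^1_b)\le1,\qquad\beta(b)\le\|\psi^1(t,b)|\cF^1_b\|.
\end{equation}
Together with (\ref{sep}) this yields $\alpha(\theta_tb)\beta(b)\le Ce^{-\mu t}$.

If $\beta\equiv0$, then $\cF^1\subset\ker\rho$ and $\alpha\ge c_0$, so $\cF^1$ is contracted by (\ref{alphabeta}) and (\ref{sep}). Otherwise $\alpha$ tends to zero along some orbit of $\theta$. For $0<\delta\le c_0$ the open set $\{\alpha<\delta\}$ is then nonvoid. As $\beta\ge c_0$ on it, it is mapped into $\{\alpha<\delta/2\}$ by $\theta_t$ for all large $t$. Hence it is trapping for $\theta$, and by (\ref{trap}) it equals $B$. Thus $\alpha\equiv0$ and $\beta\ge c_0$. So $\cE^1\subset\ker\rho$, and $\cE^1$ is expanded by (\ref{alphabeta}) and (\ref{sep}).

In both cases the projections leave $X\times\{0\}$ invariant. Their restrictions define a splitting of $\Phi$ to which (ii) or (i), respectively, applies. The resulting splitting of $\Psi^1$ has the same index as $(\cE^1,\cF^1)$, so the two coincide by Lemma \ref{splittings}(ii).
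\end{proof}

The following lemma allows us to push chains of the lift into the equator. This needs an argument, since the projectivized time-$t$ maps need not be uniformly continuous.

\begin{lemma}\label{equator}
Let $U\subset B\times\PP X$ be a trapping set for $\PP\Phi$ with contracted complement. If a component $\cM$ of $\PP\Psi^1$ contains a point of the equator outside $U$, then $\cM$ is a noncritical component of $\PP\Phi$.
\end{lemma}

\begin{proof}
Let $\varepsilon_0,T_0$ be the constants of $U$. For $t\ge T_0$, the relation $\Phi_t(b,x)\notin U^*$ implies $\Phi_{t-T_0}(b,x)\notin U$. Hence (\ref{cc}) shows that, for every sufficiently large $T\ge T_0$,
\begin{equation}\label{third}
t\ge T\text{ and }\Phi_t(b,x)\notin U^*\quad\Longrightarrow\quad\|\varphi(t,b)x\|\le\tfrac13\|x\|.
\end{equation}
Fix such a $T$, put $G:=1+\max\{\|g(t,b)\|\mid t\le2T,\ b\in B\}$, and let $0<\eta<\varepsilon_0/(11G)$.

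Let $q\in\cM$ be a point of the equator outside $U$, and let $p\in\cM$. Take an $(\eta,T)$-chain from $p$ to $q$ with points $(b_j,\PP v_j)$, $v_j=(x_j,r_j)$, $0\le j\le n$, and times $T_j\le2T$. The function $h(v):=|\rho(v)|/\|v\|$ is $1$-Lipschitz on $\PP X^1$. We show by downward induction that
\begin{equation}\label{induction}
h(v_j)\le2\eta\quad\text{and}\quad(b_j,x_j)\notin U.
\end{equation}
This holds for $j=n$. Suppose that it holds for $j+1$, and put $w:=\psi^1(T_j,b_j)v_j$ and $y:=\varphi(T_j,b_j)x_j$. Then $h(w)\le3\eta$, hence
\[
\|w-(y,0)\|\le G|r_j|\le3G\eta\|w\|\le\tfrac12\|w\|.
\]
Thus $y\ne0$ and $\|w\|\le2\|y\|$. By (\ref{metric}),
\begin{equation}\label{jump}
d\bigl((\theta_{T_j}b_j,\PP y),(b_{j+1},\PP x_{j+1})\bigr)<6G\eta+\eta+4\eta\le11G\eta<\varepsilon_0.
\end{equation}
It follows that $(\theta_{T_j}b_j,y)\notin U^*$, and so $(b_j,x_j)\notin U$. Now (\ref{third}) gives $\|w\|\le\frac23\|v_j\|$, hence $h(v_j)\le\frac23h(w)\le2\eta$. This proves (\ref{induction}).

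Letting $\eta\to0$, we see that $p$ lies on the equator and outside $U$. By (\ref{jump}), the points $(b_j,\PP x_j)$ form an $(11G\eta,T)$-chain for $\PP\Phi$ from $p$ to $q$. Every point of $\cM$ may now serve as $q$, so $\cM$ is chain transitive for $\PP\Phi$. It is maximal, since chains for $\PP\Phi$ are chains for $\PP\Psi^1$. Finally, $\cM\cap U=\varnothing$ and (\ref{cc}) show that every entire trajectory through a point of $\cM$ is unbounded for $t\to-\infty$.
\end{proof}

We can now state the main result. From here on, $e^u$ is given by (\ref{eu}) for the splitting $(\cE_{i_u},\cF_{i_u})$. If $\Phi$ has finite type, $e^s$ is given by (\ref{es}) for $(\cE_{i_s},\cF_{i_s})$, and
\[
e:=e^u+e^s,\qquad\cV^0:=\bigoplus\nolimits_{i\in I_0}\cV_i=\cE_{i_s}\cap\cF_{i_u}.
\]

\begin{theorem}\label{main}
Let $\Psi$ be an affine semiflow on $B\times X$ over a chain transitive flow on a compact metric space $B$, and suppose that its linear part $\Phi$ is injective and quasi-compact.

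(i) Exactly one chain recurrent component $\cM_c^1$ of $\PP\Psi^1$ is not contained in the equator. It contains all critical components of $\PP\Phi$. The other components of $\PP\Psi^1$ are precisely the noncritical components of $\PP\Phi$.

(ii) The critical components are the finitely many sets $\PP\cV_i$ with $0\in\SM(\cV_i;\Phi)$ and, if $\Phi$ has residual type, the set $\cM_*(\Phi)$.

(iii) If $\Phi$ has finite type, in particular if $\dim X<\infty$, then $\cM_c^1=\PP\cV_c^1$ for
\begin{equation}\label{central}
\cV_c^1=\cV^0[e]=\{(b,x+re(b),r)\mid(b,x)\in\cV^0,\ r\in\R\}.
\end{equation}
The Selgrade bundles of $\Psi^1$ are $\cV_c^1$ and the bundles $\cV_i^\infty$, $i\notin I_0$. Moreover,
\begin{equation}\label{spectrum}
\SM(\cV_c^1;\Psi^1)=\{0\}\cup\bigcup\nolimits_{i\in I_0}\SM(\cV_i;\Phi).
\end{equation}

(iv) If $\Phi$ has residual type, then $\cM_c^1=\PP\cF_{i_u}[e^u]\cap\Omega(p)$ for every $p\in\PP\cF_{i_u}[e^u]$ outside the equator. If, in addition, $\Phi$ is eventually compact, then
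\[
\cM_c^1=\PP\cF_{i_u}[e^u]\cap\bigcap\nolimits_{t>0}\overline{\PP\Psi^1_t(B\times\PP X^1)}.
\]
If, furthermore, all $\varphi(t,b)$ have dense range, then $\cM_c^1$ is the projectivization of the whole infinite dimensional subbundle $\cF_{i_u}[e^u]$.
\end{theorem}

\begin{proof}
By Proposition \ref{lift}, the splittings of $\Psi^1$ have the indices $\dim\cE_i$ for $i\le i_u$ and, in the finite type case, $1+\dim\cE_i$ for $i\ge i_s$. In particular, $\cV_1^\infty,\dots,\cV_{i_u}^\infty$ are the first Selgrade bundles of $\Psi^1$.

\textbf{Step 1:} Construction of $\cM_c^1$ for finite type. The splittings $(\cE_{i_u}^\infty,\cF_{i_u}[e^u])$ and $(\cE_{i_s}[e^s],\cF_{i_s}^\infty)$ are consecutive. Hence $\cV_c^1:=\cE_{i_s}[e^s]\cap\cF_{i_u}[e^u]$ is a Selgrade bundle, and the later ones are $\cV_i^\infty$, $i>i_s$. With respect to $B\times X=\cE_{i_u}\oplus\cV^0\oplus\cF_{i_s}$, a point $(b,x,r)$ lies in $\cV_c^1$ if and only if the first part of $x$ is $re^u(b)$ and the third is $re^s(b)$. This is (\ref{central}). The component $\cM_c^1:=\PP\cV_c^1$ is not contained in the equator.

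\textbf{Step 2:} Construction of $\cM_c^1$ for residual type. Here $(\cE_{i_u}^\infty,\cF_{i_u}[e^u])$ is the last splitting of $\Psi^1$, and we put $\cM_c^1:=\cM_*(\Psi^1)$. We have to show that this set contains a point outside the equator.

We use the following consequence of the multiplicative ergodic theorem of Lian and Lu \cite{LL}. Consider a strongly measurable cocycle generated by uniformly bounded injective operators on a separable Banach space $Y$ over an invertible ergodic probability preserving transformation. Suppose that the Kuratowski measures of noncompactness of its iterates decay exponentially. Then at almost every base point $Y=Y'\oplus Y''$, where the forward orbits of points in $Y''$ tend to zero and every nonzero $v\in Y'$ has a backward orbit with $\limsup_n\frac1n\log\|v_{-n}\|\le0$. The space $Y'$ is the sum of the Oseledets spaces with nonnegative exponents.

Let $Y$ be the smallest closed subspace of $X^1$ which contains $(0,1)$ and is invariant under all $\psi^1(\tau,b)$. It is separable, being the closed span of countably many compact sets. By quasi-compactness, the result just quoted applies to the operators $\psi^1(\tau,b)|Y$ and any ergodic measure for $\theta_\tau$. The preserved functional $\rho$ vanishes on $Y''$ but not on $Y$. Hence $\Psi^1$ has an entire trajectory $v$ with $\rho(v)\ne0$ and $\liminf_{t\to\infty}\frac1t\log\|v(-t)\|\le0$. Its projection to $\cF_{i_u}[e^u]$ along $\cE_{i_u}^\infty$ has the same properties. By Proposition \ref{residual}(i), $\cM_c^1$ is a component which is not contained in the equator. Since trajectories with $\rho\ne0$ do not tend to zero, Proposition \ref{residual}(ii),(iii) gives the formulas in (iv).

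\textbf{Step 3:} Every component $\cM\ne\cM_c^1$ of $\PP\Psi^1$ is a noncritical component of $\PP\Phi$. This is clear for $\cM=\PP\cV_i^\infty$ with $i\le i_u$, since these bundles are expanded. Let $\cM$ be different from them.

For finite type, (\ref{where}) applied to $\Psi^1$ gives $\cM\subset\PP\cF_{i_s}^\infty$. For small $\delta$ the set $U:=N_\delta(\PP\cE_{i_s})\subset B\times\PP X$ is trapping and disjoint from $\cM$. If $\Phi_t(b,x)\notin U$, then (\ref{metric}) gives $\|\varphi(t,b)x\|\le\frac2\delta\|\varphi(t,b)Qx\|$, where $Q$ is the projection onto $\cF_{i_s}$. Thus $U$ has contracted complement, and Lemma \ref{equator} applies.

For residual type, (\ref{where}) gives $\cM\subset\PP\cF_{i_u}[e^u]$. Since $\cM\ne\cM_*(\Psi^1)$, some $q\in\cM$ lies outside a trapping set $U^1$ of infinite rank for $\PP\Psi^1$. By (\ref{trap}) the forward orbit of $q$ avoids $U^1$, and $U^1$ has contracted complement by Theorem \ref{alternative}(ii). The corresponding trajectory therefore tends to zero, so $q$ lies on the equator. Now Lemma \ref{equator} applies to the intersection of $U^1$ with the equator.

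\textbf{Step 4:} Every component $\cM$ of $\PP\Phi$ with $\cM\subset\cM_c^1$ is listed in (ii). For finite type, $\cM\subset\PP\cV^0$, and the claim follows from (\ref{where}). For residual type, $\cM\subset\PP\cF_{i_u}$. So either $\cM=\PP\cV_i$ with $i\in I_0$, or $\cM\subset\PP\cF_\ell$. Consider the latter case. As $\cM_c^1$ is not contained in the equator, Lemma \ref{equator} and Theorem \ref{alternative}(ii) show that $\cM$ lies in every trapping set of infinite rank for $\PP\Phi$. Hence $\cM=\cM_*(\Phi)$.

The components listed in (ii) are critical by Proposition \ref{critical}. Every component of $\PP\Phi$ lies in a component of $\PP\Psi^1$. By Step 3 it is either contained in $\cM_c^1$, or it is noncritical and itself a component of $\PP\Psi^1$. Thus, for a component of $\PP\Phi$, the properties of being listed, being critical, and being contained in $\cM_c^1$ are equivalent. This proves (i) and (ii).

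\textbf{Step 5:} The Morse spectrum. In the coordinates $(x,r)$ of (\ref{central}), the flow on $\cV_c^1$ has the form $(x,r)\mapsto(\varphi(t,b)x+rg^0(t,b),r)$, $t\in\R$, with a continuous function $g^0$. Fix a sign and let
\[
a_n:=\max_b\|\varphi(\pm n,b)|\cV^0_b\|,\qquad a_n^1:=\max_b\|\psi^1(\pm n,b)|(\cV_c^1)_b\|.
\]
Expanding $g^0(\pm n,b)$ as in (\ref{cocycle}), we obtain
\[
\max\{1,a_n\}\le a_n^1\le C\Bigl(1+\sum\nolimits_{j=0}^na_j\Bigr).
\]
So the exponential growth rate of $a_n^1$ is the maximum of $0$ and the growth rate of $a_n$. By (\ref{endpoints}), the two sides of (\ref{spectrum}) have the same minimum and the same maximum. Both are intervals, since every set in the union contains $0$.
\end{proof}

\section{Finite dimensional central bundles}\label{S5}

In this section we make the comparison with \cite{CS} explicit.

If $\dim X<\infty$, Theorem \ref{main}(iii) gives, for every affine flow over a chain transitive base, the Selgrade decomposition
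\[
B\times X^1=\bigoplus_{\SM(\cV_i;\Phi)\subset(0,\infty)}\cV_i^\infty\ \oplus\ \cV^0[e]\ \oplus\bigoplus_{\SM(\cV_i;\Phi)\subset(-\infty,0)}\cV_i^\infty.
\]
Thus the integers $\ell^+$ and $\ell^0$ left undetermined in \cite[Theorem 12]{CS} count the Selgrade bundles of $\Phi$ whose spectral interval is negative and contains zero, respectively. The inhomogeneous term enters only through $e$.

Let $h^1(b,x):=(b,\PP(x,1))$. Part (iv) of that theorem says that chain transitivity of $h^1(\cV_i)$ implies $\cV_i^\infty\subset\cV_c^1$. After a translation by $e$ this condition is also necessary. Write $e+\cV_i:=\{(b,e(b)+x)\mid(b,x)\in\cV_i\}$.

\begin{corollary}\label{equivalences}
In the situation of Theorem \ref{main} let $\Phi$ have finite type. For a Selgrade bundle $\cV_i$ of $\Phi$ the following are equivalent:

(a) $\cV_i^\infty\subset\cV_c^1$;

(b) $0\in\SM(\cV_i;\Phi)$;

(c) $\cV_i$ contains a nonzero bounded entire trajectory;

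(d) $h^1(e+\cV_i)$ is chain transitive for $\PP\Psi^1$.

The set $h^1(\cV_i)$ is chain transitive for $\PP\Psi^1$ if and only if these conditions hold and $e=0$.
\end{corollary}

\begin{proof}
The equivalence of (a), (b), and (c) is contained in Theorem \ref{main}. Since $\cM_c^1$ is the only component meeting the image of $h^1$, formula (\ref{central}) shows that a set $h^1(S)$ is chain transitive if and only if $S\subset e+\cV^0$. For $S=e+\cV_i$ this means $i\in I_0$. For $S=\cV_i$ it also forces $e(b)\in\cV^0_b$ for all $b$. Hence $e=0$, since $e$ takes values in $\cE_{i_u}\oplus\cF_{i_s}$.
\end{proof}

For linear flows $e=0$. So the sufficient condition $0\in\operatorname{int}\SM(\cV_i;\Phi)$ in \cite[Theorem 21]{CS} can be replaced by the necessary and sufficient condition $0\in\SM(\cV_i;\Phi)$. We also obtain a converse to the description of the uniformly hyperbolic case in \cite[Theorem 26]{CS}.

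\begin{corollary}
In the situation of Theorem \ref{main}, the component $\cM_c^1$ is disjoint from the equator if and only if $\Phi$ has a splitting with $\cE$ expanded and $\cF$ contracted. In this case $\cM_c^1=\{(b,\PP(e(b),1))\mid b\in B\}$.
\end{corollary}

\begin{proof}
Such a splitting exists if and only if $\Phi$ has finite type and $i_u=i_s$. Then (\ref{central}) holds with $\cV^0=0$. In all other cases there is a critical component, and it is contained in $\cM_c^1$.
\end{proof}

The sign of $e$ agrees with the erratum to \cite{CS}.

\section{Control systems and examples}\label{S6}

In this section we apply the main theorem to linear control systems in Banach spaces. Then we show that residual type occurs and that quasi-compactness is needed.

\subsection{Linear control systems}

Let $A$ generate a $C_0$-semigroup $S(t)$ on $X$, and consider
\begin{equation}\label{control}
\dot x(t)=Ax(t)+Fu(t),\qquad u\in\cU,
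\end{equation}
where $F:\R^m\to X$ is linear and $\cU\subset L^\infty(\R,\R^m)$ consists of the controls with values in a given nonvoid compact convex set. In the weak$^*$ topology $\cU$ is compact and metrizable, and the shift on it is a chain transitive flow; cf. \cite[Chapter 4]{CK}. The function $g(t,u)=\int_0^tS(t-s)Fu(s)\,ds$ is continuous, as one sees by approximating the continuous map $s\mapsto S(s)F$ by step functions. Hence the mild solutions define an affine semiflow on $\cU\times X$.

Suppose that $S(\tau)$ has distance less than one from the compact operators for some $\tau>0$. Then there is an invariant decomposition $X=X^u\oplus X^0\oplus X^s$ with the following properties; cf. Engel and Nagel \cite[Theorem V.3.7]{EN}. The spaces $X^u$ and $X^0$ are finite dimensional and correspond to the eigenvalues of $A$ with positive and zero real part, and $S(t)$ decays exponentially on $X^s$. Let $P^u$ and $P^s$ be the associated projections.

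\begin{corollary}
Suppose, in addition, that all $S(t)$ are injective. Then the projectivized lift of (\ref{control}) has exactly one component which is not contained in the equator. It is the projectivization of the Selgrade bundle
\[
\cV_c^1=\{(u,x+re(u),r)\mid u\in\cU,\ x\in X^0,\ r\in\R\},
\]
where
\[
e(u)=\int_{-\infty}^0S(-t)P^sFu(t)\,dt-\int_0^\infty(S(t)|X^u)^{-1}P^uFu(t)\,dt.
\]
Its dimension is $1+\dim X^0$ and its Morse spectrum is $\{0\}$.
\end{corollary}

\begin{proof}
The pairs $(X^u,X^0\oplus X^s)$ and $(X^u\oplus X^0,X^s)$ define splittings. No trajectory in $X^0\oplus X^s$ grows exponentially, and no nonzero trajectory in $X^u\oplus X^0$ decays exponentially. By Lemma \ref{splittings}(ii), these are therefore the splittings with numbers $i_u$ and $i_s$. Now apply Theorem \ref{main}(i),(iii) together with (\ref{endpoints}), (\ref{eu}), and (\ref{es}).
\end{proof}

For instance, the corollary covers the delay systems
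\[
\dot x(t)=A_0x(t)+\sum\nolimits_{i=1}^pA_ix(t-h_i)+B_0u(t),\qquad0<h_1<\dots<h_p,\quad\det A_p\ne0,
\]
on $\R^n\times L^2([-h_p,0],\R^n)$. Their semigroup is eventually compact, and it is injective by \cite[Proposition 3.5]{Col24}. No hyperbolicity is required.

\subsection{Examples}

In the first example the central component is infinite dimensional, although all operators are compact for $t>0$.

\begin{example}\rm
Let $X=\ell^2$ with standard basis $(\mathbf e_n)_{n\ge1}$, and let $B=[-\frac12,\frac12]$ carry the trivial flow, which is chain transitive. Define
\[
\varphi(t,b)\mathbf e_n=\exp(t\lambda_n(b))\,\mathbf e_n,\qquad\lambda_n(b)=2-n+(-1)^nb.
\]
For $t>0$ these operators are injective and compact, have dense range, and depend norm continuously on $b$. The differences $\lambda_k(b)-\lambda_{k+1}(b)=1+2(-1)^kb$ are nonnegative, and each vanishes at an end point of $B$. A splitting of index $k\ge1$ would force $\lambda_k(b)>\lambda_{k+1}(b)$ for all $b$. Hence $\ell=0$, and $\Phi$ has residual type because $\lambda_1>0$. By Theorem \ref{main}(iv), the whole bundle $B\times\PP X^1$ is chain transitive for every inhomogeneous term. By Proposition \ref{residual}(iii), $B\times\PP X$ is chain transitive for $\PP\Phi$. Incidentally, this is a compact linear semiflow with chain recurrent points and no Selgrade bundle, as asked for after \cite[Example 1.6]{BL}.
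\end{example}

The second example shows that the uniqueness in Theorem \ref{main}(i) fails without quasi-compactness, even for affine flows on Hilbert bundles.

\begin{example}\rm
Let $X=L^2(\R,\cosh(2\xi)\,d\xi)$ and $(S_tx)(\xi)=x(\xi-t)$. This is a $C_0$-group with $\|S_t\|\le e^{|t|}$. The functional $l(x):=\int x\,d\xi$ is bounded on $X$. Choose $a\in C_c^\infty(\R)$ with $l(a)=1$. Over $B=[-2,2]$ with the trivial flow, define an affine flow by
\[
\varphi(t,b)=e^{bt}S_t,\qquad g(t,b)=\int_0^te^{bs}S_sa\,ds.
\]
It has the equilibria $x_-=\int_0^\infty e^{-2s}S_sa\,ds$ over $b=-2$ and $x_+=-\int_{-\infty}^0e^{2s}S_sa\,ds$ over $b=2$. We show that the fixed points $h^1(-2,x_-)$ and $h^1(2,x_+)$ lie in different components.

The rescaled trajectories $v(t)=(x(t),r(t))=e^{-bt}\psi^1(t,b)v(0)$ induce the same projective flow. For $x(0)\in C_c^\infty(\R)$ they solve $\dot x=-\partial_\xi x+ra$, $\dot r=-br$. Put $c_1:=1+2\|a\|^2$, $c_2:=c_1^2\|l\|^2/4$, and
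\[
q_b(x,r):=\int\sinh(2\xi)\,x^2\,d\xi+c_1r\,l(x)-c_2br^2.
\]
Integration by parts gives
\[
\frac d{dt}q_b(v(t))=2\|x\|^2+2r\int\sinh(2\xi)\,xa\,d\xi+c_1r^2-c_1br\,l(x)+2c_2b^2r^2.
\]
The second term has modulus at most $\frac12\|x\|^2+2\|a\|^2r^2$, and the fourth at most $\frac12\|x\|^2+2c_2b^2r^2$. By density, all initial values therefore satisfy
\begin{equation}\label{lyapunov}
q_b(v(t))\ge q_b(v(0))+\int_0^t\bigl(\|x(s)\|^2+r(s)^2\bigr)\,ds,\qquad t\ge0.
\end{equation}
Since $\|v(t)\|\le C\|v(s)\|$ for $s\in[t-1,t]$, there is $c_3>0$ such that $q_b(v(0))>0$ implies $q_b(v(t))\ge c_3\|v(t)\|^2$ for all $t\ge1$. The function $q_b(v)/\|v\|^2$ is uniformly continuous on $B\times\PP X^1$, so $U:=\{(b,\PP v)\mid q_b(v)>0\}$ is trapping.

At the two equilibria, $q_b(v(t))=e^{-2bt}q_b(v(0))$, and this exceeds $q_b(v(0))$ for $t>0$ by (\ref{lyapunov}). Hence $h^1(-2,x_-)\in U$ and $h^1(2,x_+)\notin U$. By (\ref{trap}) these points belong to two different components, neither of which is contained in the equator.
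\end{example}

\end{document}
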